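# A Short Convergence Proof for a Corrected Asynchronous Method for Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Maffei, Iannelli, Glielmo and Borrelli state that an asynchronous Nesterov iteration solves the dual of a distributed model predictive control (DMPC) problem at the rate $O(1/k^2)$. As printed, the statement is false: the iteration never leaves its initial point, and it can diverge once this defect is removed. We correct the iteration by accepting ties in its descent test and by extrapolating only the nodes that move. For the corrected method, on every feasible problem and under the original step size and asynchrony assumptions, a short argument gives a geometric rate, hence $O(1/k^2)$ with a problem-dependent constant. Nodes that are active together may have to repeat the test. If the dual solution is unique, one test is enough.**

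***Index Terms*— Distributed model predictive control, asynchronous algorithms, error bounds.**

## I. Introduction

Dual decomposition lets the subsystems of a network solve an MPC problem by exchanging local variables, and Nesterov's extrapolation gives the synchronous dual iteration an $O(1/k^2)$ rate [2]. Maffei, Iannelli, Glielmo and Borrelli [1] proposed a version without a global clock. Each node keeps its own counter and discards any update that fails a local descent test. Their main result [1, Th. 2] asserts that the rate is preserved.

That theorem cannot be proved as stated. The test rejects ties, and the first test of every node is a tie. This could be a misprint, but when ties are accepted the iteration can diverge, even with two nodes and a strongly convex dual. Both facts are proved in Section V. The synchronous result [1, Th. 1] is not affected.

Related methods have been analyzed under other assumptions. Asynchronous momentum methods are studied with random activations in [3] and with diagonally dominant Hessians in [4]. The closest deterministic result is that of Xu and Yin [5], who update one block at a time and extrapolate only that block. For fixed step sizes, their weights must stay bounded away from one, as in the synchronous analysis of [6], whereas the weights of [1] tend to one. Linear convergence with such weights is proved in [7] for synchronous iterations on strongly convex functions.

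Another route to a rate is to combine sufficient descent with an error bound, following Luo and Tseng [8]; see [9] for dual gradient methods in DMPC. We take this route. We also borrow from Hong, Wang, Razaviyayn and Luo [10, Sec. 6] the idea of measuring descent by the change of the gradient, which they use for exact block minimization.

In this paper we correct the iteration of [1] and prove that the corrected method converges geometrically under the original hypotheses. The key observation is that the descent test, a relative of gradient restart [11], makes the estimate of [10] apply to the extrapolation step. The proof then needs only the dual gap. It has no time-dependent Lyapunov function or auxiliary sequence, it does not compare local clocks, and it never uses the values of the weights. The error bound is proved here as well. We know of no earlier correction of [1, Th. 2].

## II. Problem setup

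The finite horizon problem of [1] has the form

$$\min_{z\in\mathcal Z}\ \tfrac12 z^\top Hz\quad\text{s.t.}\quad Cz=c, \tag{1}$$

where $z$ collects states and inputs, $H\succ0$, and $\mathcal Z$ is a box whose bounds may be infinite. The equalities describe the dynamics and are divided into $N$ blocks, one for each node. As in [1], we assume throughout that (1) is feasible, and we call its solution $z^*$.

### A. Dual problem

Let $z(\lambda)$ minimize $\mathcal L(z,\lambda)=\frac12z^\top Hz-\lambda^\top(Cz-c)$ over $\mathcal Z$, and put $q(\lambda)=-\mathcal L(z(\lambda),\lambda)$. We use the following standard facts. The function $q$ is convex, and its gradient $g(\lambda)=Cz(\lambda)-c$ is Lipschitz with constant $\kappa=\|CH^{-1}C^\top\|$ [12]. By quadratic programming duality, $q$ attains its minimum $q^*=-\frac12z^{*\top}Hz^*$. The minimizer need not be unique.

Node $i$ holds the block $\lambda_i$, a matrix $V_i\succ0$ and a step size $\alpha_i>0$. The step size condition [1, (13)] is

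$$P:=\operatorname{blkdiag}(V_1/\alpha_1,\dots,V_N/\alpha_N)\succeq\kappa I. \tag{2}$$

### B. Asynchronous iteration

Let $\mathcal I_k$ be the set of nodes active at time $k=0,1,\dots$.

*Assumption 1 ([1]):* There is an integer $\overline K$ such that every node is active at least once in any $\overline K$ consecutive times.

Let $k_i$ be the number of activations of node $i$ before time $k$. Let $v_i^k$ be the change of $\lambda_i$ at the last of them, with $v_i^k=0$ if there is none. Put $\beta_n=(n-1)/(n+2)$. Given a set $\mathcal J_k$ of *extrapolating* nodes and a set $\mathcal M_k\subseteq\mathcal I_k$ of *moving* nodes, one iteration is

$$\tilde\lambda_i^k=\begin{cases}\lambda_i^k+\beta_{k_i}v_i^k,&i\in\mathcal J_k,\\ \lambda_i^k,&\text{otherwise,}\end{cases} \tag{3}$$

$$\lambda_i^{k+1}=\begin{cases}\tilde\lambda_i^k-\alpha_iV_i^{-1}g_i(\tilde\lambda^k),&i\in\mathcal M_k,\\ \lambda_i^k,&\text{otherwise.}\end{cases} \tag{4}$$

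We say that node $i$ *passes the test* if

$$g_i(\tilde\lambda^k)^\top(\lambda_i^k-\tilde\lambda_i^k)\geqslant0. \tag{5}$$

In [1, (14)–(15)], $\mathcal J_k$ contains all the nodes, and $\mathcal M_k$ consists of the active nodes for which (5) is strict. The claim of [1, Th. 2] is that (2) and Assumption 1 then imply $\delta_k=O(1/k^2)$, where $\delta_k:=q(\lambda^k)-q^*$.

## III. Corrected asynchronous method

The argument in [1, (16)–(17)] substitutes the gradient step for every block of $\lambda^{k+1}-\tilde\lambda^k$ and then omits the idle blocks. This overlooks the nodes that extrapolate but do not move. The resulting inequalities are valid when $\mathcal J_k=\mathcal M_k$, and Algorithm 1 enforces this equality.

**Algorithm 1:** iteration at time $k$.

1. Set $\mathcal M_k=\mathcal I_k$.
2. Compute (3) with $\mathcal J_k=\mathcal M_k$.
3. If some nodes of $\mathcal M_k$ fail (5), remove them and return to step 2.
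4. Apply (4).

At most $|\mathcal I_k|$ rounds of tests are needed, and repeated rounds require coordination among the active nodes. If one node is active at a time, it tests only once.

An active node that does not move has $v_i=0$ at its next activation, so it then satisfies (5) with equality. By Assumption 1,

$$\mathcal M_k\cup\dots\cup\mathcal M_{k+2\overline K-1}=\{1,\dots,N\}\qquad\text{for all }k. \tag{6}$$

### A. Convergence analysis

Replace $\lambda$ by $P^{1/2}\lambda$ and $(C,c)$ by $P^{-1/2}(C,c)$. This preserves the blocks, the dual values, the extrapolation and the test. By (2), we may therefore assume that $\alpha_iV_i^{-1}=I$ and that $g$ is $1$-Lipschitz. Every convex function with a $1$-Lipschitz gradient satisfies, for all $\mu,\nu$ [13, Th. 2.1.5],

$$\tfrac12\|g(\mu)-g(\nu)\|^2\leqslant q(\mu)-q(\nu)-g(\nu)^\top(\mu-\nu)\leqslant\tfrac12\|\mu-\nu\|^2. \tag{7}$$

Error bounds for piecewise quadratic functions are classical [14]. We derive the one we need from the active set regions used in explicit MPC [15].

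***Lemma 1:*** There is $\Gamma\geqslant1$ such that $q(\lambda)-q^*\leqslant\Gamma\|g(\lambda)\|^2$ whenever $q(\lambda)-q^*\leqslant\delta_0$.

*Proof:* Declare each coordinate of $z$ to be free, at its lower bound, or at its upper bound, using finite bounds only. Let $F$ be the set of free coordinates. Minimizing $\mathcal L$ over them, without constraints, gives a point that is affine in $\lambda$. This point is $z(\lambda)$ if it lies in $\mathcal Z$ and the derivatives of $\mathcal L$ in the fixed coordinates have the signs required for optimality. These conditions are affine inequalities in $\lambda$, and every $\lambda$ satisfies them for some choice. Thus finitely many closed polyhedra $\Pi$ cover the dual space, and on each of them $g$ is affine with linear part $W=C_FH_{FF}^{-1}C_F^\top\succeq0$.

If $\Pi$ contains a minimizer $\lambda^*$, then $g(\lambda)=W(\lambda-\lambda^*)$ on $\Pi$. Writing $W^\dagger$ for the pseudoinverse, convexity gives

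$$q(\lambda)-q^*\leqslant g(\lambda)^\top(\lambda-\lambda^*)=g(\lambda)^\top W^\dagger g(\lambda)\leqslant\|W^\dagger\|\,\|g(\lambda)\|^2 .$$

Otherwise $g(\Pi)$ is a polyhedron, hence closed, and does not contain $0$. So $\|g\|\geqslant\gamma>0$ on $\Pi$, and the constant $\delta_0/\gamma^2$ works there. Take $\Gamma\geqslant1$ to be at least each of these finitely many constants. ■

***Theorem 1:*** Let (1) be feasible, and let (2) and Assumption 1 hold. Then, from any $\lambda^0$, Algorithm 1 satisfies

$$q(\lambda^k)-q^*\leqslant\Big(1-\frac1{8N\overline K\Gamma}\Big)^{\lfloor k/(2\overline K)\rfloor}\big(q(\lambda^0)-q^*\big),$$

where $\Gamma$ depends only on the data of (1), on $P$ and on $\delta_0$. In particular, $q(\lambda^k)-q^*=O(1/k^2)$.

*Proof:* Put $a_k=\|g(\lambda^k)-g(\tilde\lambda^k)\|$ and $b_k=\|\lambda^{k+1}-\tilde\lambda^k\|$. The vectors $\lambda^k$, $\tilde\lambda^k$ and $\lambda^{k+1}$ agree outside $\mathcal M_k$. Hence (5) and (4) give

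$$g(\tilde\lambda^k)^\top(\lambda^k-\tilde\lambda^k)\geqslant0,\qquad g(\tilde\lambda^k)^\top(\lambda^{k+1}-\tilde\lambda^k)=-b_k^2 .$$

The two sides of (7), with $\nu=\tilde\lambda^k$, now yield $q(\lambda^k)\geqslant q(\tilde\lambda^k)+\frac12a_k^2$ and $q(\lambda^{k+1})\leqslant q(\tilde\lambda^k)-\frac12b_k^2$. Therefore

$$\delta_k-\delta_{k+1}\geqslant\tfrac12(a_k^2+b_k^2). \tag{8}$$

Along the path $\lambda^k,\tilde\lambda^k,\lambda^{k+1},\tilde\lambda^{k+1},\dots$, the successive changes of $g$ have norms at most $a_k,b_k,a_{k+1},\dots$. By (6), each node $i$ moves at some time $\tau\in[k,k+2\overline K-1]$, and then $\|g_i(\tilde\lambda^\tau)\|\leqslant b_\tau$. The triangle inequality gives

$$\|g_i(\lambda^k)\|\leqslant\sum_{t=k}^{k+2\overline K-1}(a_t+b_t).$$

Since $\delta_k\leqslant\delta_0$ by (8), Lemma 1 applies. Together with Cauchy–Schwarz and (8), it gives

$$\delta_k\leqslant\Gamma\|g(\lambda^k)\|^2\leqslant8N\overline K\Gamma\,(\delta_k-\delta_{k+2\overline K}).$$

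Rearrange, iterate, and use that $\delta_k$ is nonincreasing. ■

***Corollary 1:*** Under the hypotheses of Theorem 1, the primal error and the constraint violation decay geometrically. In the original coordinates,

$$\|z(\lambda^k)-z^*\|_H^2\leqslant2\delta_k,\qquad\|Cz(\lambda^k)-c\|^2\leqslant2\kappa\delta_k .$$

*Proof:* Optimality of $z(\lambda)$ over $\mathcal Z$ gives

$$\tfrac12\|z^*-z(\lambda)\|_H^2\leqslant\mathcal L(z^*,\lambda)-\mathcal L(z(\lambda),\lambda)=q(\lambda)-q^*.$$

The second bound follows from $Cz^*=c$ and $\|Cw\|^2\leqslant\kappa\|w\|_H^2$. ■

***Corollary 2:*** Under the hypotheses of Theorem 1, $\lambda^k$ converges to a minimizer of $q$.

*Proof:* By (8) and Theorem 1, $b_t\leqslant D\rho^t$ for some $D$ and some $\rho\in(0,1)$. Fix a node, and let $w_n$ be the length of its displacement at its $n$-th activation. The next activation occurs at a time $t\geqslant n$, so $w_{n+1}\leqslant\beta_nw_n+D\rho^n$ for $n\geqslant1$. Thus

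$$n(n+1)(n+2)\,w_{n+1}\leqslant(n-1)n(n+1)\,w_n+D(n+2)^3\rho^n .$$

Summing gives $w_n=O(n^{-3})$. So $\lambda^k$ converges, and its limit is optimal because $\delta_k\to0$. ■

## IV. Asynchronous method with a single test

The repeated test can be dropped when the multiplier is unique. The *single-test method* takes $\mathcal J_k=\mathcal I_k$ and lets $\mathcal M_k$ consist of the active nodes that pass (5). It differs from [1] only in that ties are accepted and idle nodes are not extrapolated. Property (6) still holds. The derivation of (8) does not, so we add to the gap the usual kinetic term (cf. [5], [6]). Nothing in this section is needed for Theorem 1.

***Theorem 2:*** Let (1) be feasible, let (2) and Assumption 1 hold, and suppose that $q$ has a unique minimizer $\lambda^*$. Then, for every $\lambda^0$, there is an integer $L$ such that the single-test method satisfies $\delta_k\leqslant2^{-\lfloor k/L\rfloor}\delta_0$. Moreover, $\lambda^k\to\lambda^*$.

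*Proof:* Normalize as in Section III-A. We first show that, for some $\Gamma'$,

$$\|\lambda-\lambda^*\|\leqslant\Gamma'\|g(\lambda)\|\quad\text{whenever }q(\lambda)-q^*\leqslant\delta_0. \tag{9}$$

Consider the polyhedra of Lemma 1. If $\lambda^*\in\Pi$, the cone generated by $\Pi-\lambda^*$ is polyhedral, hence closed. By uniqueness, $W$ vanishes at none of its unit vectors, so compactness gives (9) on $\Pi$. On the other polyhedra $\|g\|$ is bounded away from zero. This suffices, because a finite convex function with a unique minimizer has bounded sublevel sets.

Put $E_k=\delta_k+\frac12\|v^k\|^2$ and $s_k=\|g(\lambda^{k+1})-g(\lambda^k)\|$. Let $r_k$ be the norm of the part of $g(\lambda^{k+1})$ in the blocks $\mathcal M_k$. For fixed $k$, write

$$d=\lambda^{k+1}-\lambda^k,\quad p=\tilde\lambda^k-\lambda^k,\quad u=d-p,\quad\tilde g=g(\tilde\lambda^k),\quad g^+=g(\lambda^{k+1}).$$

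The left side of (7), applied to $(\lambda^k,\tilde\lambda^k)$ and to $(\tilde\lambda^k,\lambda^{k+1})$, gives

$$\begin{aligned}\delta_k-\delta_{k+1}&\geqslant-\tilde g^\top p-u^\top g^++\tfrac12\|g^+-\tilde g\|^2\\&=-\tilde g^\top d-\tfrac12\|u\|^2+\tfrac12\|g^+-\tilde g-u\|^2\\&\geqslant\tfrac12\|d\|^2-\tfrac12\|p\|^2+\tfrac12r_k^2 .\end{aligned}$$

The last step uses $u=-\tilde g$ on $\mathcal M_k$ and $d=0$ elsewhere. Since $|\beta_n|\leqslant1$, we also have $\|v^{k+1}\|^2-\|v^k\|^2\leqslant\|d\|^2-\|p\|^2$. Hence

$$r_k^2\leqslant2(E_k-E_{k+1}). \tag{10}$$

In particular $\delta_k\leqslant E_k\leqslant E_0=\delta_0$. Next, (7) applied to $(\lambda^k,\lambda^{k+1})$ gives $\frac12s_k^2\leqslant\delta_k-\delta_{k+1}+r_k\|d\|$, where $\|d\|\leqslant\|v^{k+1}\|\leqslant\sqrt{2E_k}$. Summing over $L$ times and using (10) and Cauchy–Schwarz,

$$\sum_{t=k}^{k+L-1}(r_t^2+s_t^2)\leqslant(4+4\sqrt L)E_k\leqslant8\sqrt L\,E_k . \tag{11}$$

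By (6), $\|g_i(\lambda^k)\|\leqslant\sum_{t=k}^{k+2\overline K-1}(r_t+s_t)$ for all $i$ and $k$. By Assumption 1, each $v_i^{k+\overline K}$ equals $\lambda_i^{t+1}-\lambda_i^t$ for some $t\in[k,k+\overline K-1]$. Using (7) and (9), we obtain

$$E_{k+\overline K}\leqslant2\sum_{t=k}^{k+\overline K}\|\lambda^t-\lambda^*\|^2\leqslant D\sum_{t=k}^{k+3\overline K-1}(r_t^2+s_t^2),$$

with $D=8N\overline K(\overline K+1)\Gamma'^2$. Add this inequality over $\ell$ consecutive windows of length $3\overline K$, and put $L=3\overline K\ell$. Monotonicity of $E$ and (11) give

$$\ell E_{k+L}\leqslant8D\sqrt{3\overline K\ell}\;E_k.$$

For a large fixed $\ell$, this says that $E_{k+L}\leqslant E_k/2$ for all $k$, which proves the rate. Finally, (7) gives $\|g(\lambda^k)\|^2\leqslant2\delta_k$, so $\lambda^k\to\lambda^*$ by (9). ■

## V. Counterexamples

Both examples use two scalar nodes and the strongly convex dual function

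$$q(\lambda)=\tfrac12\big(\lambda_1-\tfrac12\lambda_2\big)^2+\tfrac\varepsilon2\lambda_2^2=:\tfrac12\lambda^\top V\lambda,\qquad\varepsilon=4^{-60}.$$

The value of $\varepsilon$ is chosen to keep the estimates short.

This function comes from a problem of the class in [1]. Take horizon $T=1$, dynamics $x(1)=Bu(0)$ and no bounds. Fix $\sigma>0$ smaller than the least eigenvalue of $V$, and take state weights $1/\sigma$, input weights $1$ and $B=(V-\sigma I)^{1/2}$. Then $C=[I,\,-B]$, $c=0$ and $CH^{-1}C^\top=V$.

Choose $\alpha_i=\frac34V_i$. Condition (2) holds because $\kappa\leqslant\operatorname{tr}V=\frac54+\varepsilon<\frac43$. Let node 1 be active at all times and node 2 at odd times, so that $\overline K=2$. Start from $\lambda^0=(-1,-2)$.

### A. Example: stalling of the printed method

***Proposition 1:*** On every problem, the iteration [1, (14)–(15)] has $\lambda^k=\lambda^0$ for all $k$. On the problem above, $\delta_k=2\varepsilon>0$ for all $k$.

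*Proof:* If $v^k=0$, then $\tilde\lambda^k=\lambda^k$ and (5) is an equality for every node. No node moves, and $v^{k+1}=0$. Since $v^0=0$, the claim follows by induction. ■

### B. Example: divergence when ties are accepted

***Proposition 2:*** Let all nodes extrapolate, as in [1], and let every active node that satisfies (5) move. Then, on the problem above, $q(\lambda^k)\to\infty$.

The mechanism is that node 1 follows the extrapolated value of the idle node 2. Its own extrapolation overshoots that value and pulls node 2 further ahead.

*Proof:* Use the coordinates $\xi=\lambda_1$ and $\eta=\lambda_2/2$. Accepted updates are

$$\xi^+=\tilde\xi-\tfrac34(\tilde\xi-\tilde\eta),\qquad\eta^+=\tilde\eta+\tfrac3{16}(\tilde\xi-\tilde\eta)-\tfrac34\varepsilon\tilde\eta .$$

At time $2j$, put $Y_j=\tilde\eta$, $m_j=\tilde\eta-\eta$ and $G_j=\tilde\eta-\xi$. We prove by induction that

$$v_1^{2j}=0,\qquad0\leqslant m_j\leqslant G_j,\qquad Y_j\leqslant100\,m_j. \tag{12}$$

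This holds for $j=0$, where $Y_0=-1$ and $m_0=G_0=0$. Assume it up to $j$.

At time $2j$, node 1 passes with equality and advances by $\frac34G_j$. At time $2j+1$ we therefore have $\tilde\xi-\tilde\eta=\omega_jG_j$, where

$$\omega_j=\tfrac34(1+\beta_{2j+1})-1=\frac12-\frac9{8j+12}.$$

If $G_j>0$, then $j\geqslant1$ and $\omega_j\geqslant\frac1{20}$, so node 1 fails the test. If $G_j=0$, its displacement is zero. In both cases $v_1^{2j+2}=0$.

The gradient step of node 2 at time $2j+1$ is

$$f_j=\tfrac3{16}\omega_jG_j-\tfrac34\varepsilon Y_j .$$

We have $f_0>0$, and (12) gives $f_j\geqslant(\frac3{16}\omega_j-75\varepsilon)m_j\geqslant0$ for $j\geqslant1$. The test of node 2 is equivalent to $f_jm_j\geqslant0$, so node 2 moves, and

$$m_{j+1}=\tfrac j{j+3}(m_j+f_j),\qquad Y_{j+1}=Y_j+f_j+m_{j+1},\qquad G_{j+1}=\tfrac14G_j+f_j+m_{j+1}.$$

Thus $0\leqslant m_{j+1}\leqslant G_{j+1}$. It remains to check the last inequality of (12).

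Suppose that $j<60$, and put $U_j=Y_j+1$. Since $\xi$ has never decreased, $0\leqslant m_j\leqslant G_j\leqslant U_j$, and so $f_j\leqslant U_j+\varepsilon$. Hence $U_{j+1}+\varepsilon\leqslant4(U_j+\varepsilon)$. The same holds at the earlier steps, and $U_0=0$, so $U_{j+1}+\varepsilon\leqslant4^{j+1}\varepsilon\leqslant1$. Therefore $Y_{j+1}<0\leqslant100\,m_{j+1}$.

Suppose that $j\geqslant60$. Then $\omega_j\geqslant\frac49$, so $f_j\geqslant m_j/15$. Also $\frac j{j+3}\geqslant\frac{20}{21}$. Therefore

$$100\,m_{j+1}-Y_{j+1}=99\,m_{j+1}-f_j-Y_j\geqslant94(m_j+f_j)-f_j-100\,m_j=93f_j-6m_j\geqslant0 .$$

This completes the induction.

Since $Y_1<0$, we have $f_1>0$, and thus $m_j>0$ for all $j\geqslant2$. For $j\geqslant60$,

$$m_{j+1}\geqslant\tfrac{20}{21}\cdot\tfrac{16}{15}\,m_j=\tfrac{64}{63}\,m_j .$$

At time $2j+1$, $\eta$ increases by $m_j+f_j$. Hence $\lambda_2^k\to\infty$, and $q(\lambda^k)\geqslant\frac\varepsilon2(\lambda_2^k)^2\to\infty$. ■

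## VI. Conclusion

The asynchronous rate stated in [1] fails for the iteration given there, whether or not ties are accepted. It holds on every feasible problem, under the same step size and asynchrony assumptions, once ties are accepted and only the moving nodes extrapolate. The proof consists of one descent inequality, one triangle inequality and an elementary error bound.

The rate obtained is geometric, but its constant depends on $\Gamma$. We do not obtain the explicit constant $2\|\lambda^0-\lambda^*\|_P^2$ of the synchronous theorem, which [1, Th. 2] does not state either, and we do not show that extrapolation improves on plain gradient steps. We leave open the single-test method when several nodes are active together and the multiplier is not unique.
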